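# Stationary Points with Nonconvex Penalties: Oracle Inequalities Beyond Weak Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vettam and John (2019) gave an oracle inequality for the global minimizer of logistic loss with the Laplace or arctan penalty. We prove one that holds at every stationary point, has leading constant one and needs no margin condition. Existing guarantees for all stationary points require the concavity $\mu$ of the penalty to be at most of the order of the smallest (restricted) eigenvalue $\rho^2$ of the design. We show that $\mu$ may be of order $\rho$ for MCP, $\rho\log(e/\rho)$ for Laplace and $\sqrt\rho$ for arctan. These ranges come from a single condition on the penalty, which is also necessary up to a universal constant. For least squares with Gaussian errors we find the exact constant.

## 1. Introduction

Weight penalties are a standard protection against overfitting, in regression as well as in deep neural networks. Nonconvex penalties shrink large weights less than the Lasso does. The price is that an optimization algorithm may stop at a stationary point which is not a global minimizer. A useful statistical guarantee should therefore cover all stationary points.

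Such guarantees are known when the curvature of the loss compensates for the concavity of the penalty (Loh and Wainwright, 2015). With strongly correlated inputs the loss has little curvature in some directions, and this theory then allows only nearly convex penalties.

In this paper we show that the compensation is unnecessary, and we determine the condition that replaces it. Section 2 reviews earlier work. Section 3 introduces the condition and evaluates it for several penalties. Section 4 treats least squares, where the phenomenon has an exact threshold. Section 5 contains the main theorem, for logistic loss.

## 2. Background and Motivation

We write VJ19 for Vettam and John (2019) and LW15 for Loh and Wainwright (2015).

### 2.1 Background

Let $\mathcal L_n$ be a differentiable empirical loss and let $\mathcal B\subseteq\mathbb R^p$ be convex. Consider the criterion

$$\mathcal L_n(\beta)+\sum_{j=1}^p q(|\beta_j|),\qquad \beta\in\mathcal B. \tag{1}$$

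Throughout, a *penalty* is a concave, nondecreasing, continuously differentiable function $q$ on $[0,\infty)$ with $q(0)=0$. We put $\lambda_0=q'(0)$ and write $N(\beta)$ for the number of nonzero coordinates of $\beta$. The Euclidean norm is $\|\cdot\|$.

We call $\hat\beta\in\mathcal B$ *stationary* if

$$\langle\nabla\mathcal L_n(\hat\beta),\hat\beta-\beta\rangle\le\sum_{j=1}^p q'(|\hat\beta_j|)\,(|\beta_j|-|\hat\beta_j|)\quad\text{for all }\beta\in\mathcal B. \tag{2}$$

By convexity of the absolute value, (2) holds at all local minimizers, all directional stationary points, and all stationary points in the sense of LW15.

The theorem of VJ19 (their Appendix A), adapted from Tarigan and van de Geer (2006), concerns logistic loss with the Laplace or arctan penalty. It assumes that the linear predictors are bounded by $K$, together with three conditions:

- (C1) a margin condition with exponent $\kappa\ge1$;
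- (C2) the smallest eigenvalue $\rho^2$ of $\mathbb E\,xx^T$ is positive;
- (C3) $|x_j|\le\sqrt{n/\log n}$, the second moments of the $x_j$ are bounded, and $p<n^D$.

It bounds the excess risk of a *global* minimizer by $1+4\delta$ times an oracle bound. The main remainder term has order

$$\big(N(\beta)\log n/(n\rho^2)\big)^{\kappa/(2\kappa-1)}. \tag{3}$$

For all stationary points, the reference result is LW15. It assumes that $q(|u|)+\mu u^2/2$ is convex, which is property (P5) in VJ19. It also assumes $\mu<4\alpha_1/3$, where the restricted strong convexity constant $\alpha_1$ plays the role of $\rho^2$.

Comparable restrictions on $\mu$ appear in the work of Wang, Liu and Zhang (2014) and Feng and Zhang (2019) on solutions reached along a path. The latter also show that large coefficients need not cost a factor $\log p$. Elsener and van de Geer (2019) obtain leading constant one at stationary points when the loss is nonconvex and the penalty is a norm.

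More strongly concave penalties have been studied at global minimizers (Zhang and Zhang, 2012; Ohn and Kim, 2022). They have also been studied at local solutions known to be sparse or to have a small value of the criterion (Zhang and Zhang, 2012; Liu et al., 2017). Zhang, Wainwright and Jordan (2017) show that the fast rate cannot hold at all local minimizers without some condition on the design.

### 2.2 Motivation

These results leave a basic question: for which penalties are all stationary points statistically good? To the best of our knowledge no necessary and sufficient condition was known, and the available guarantees for all stationary points stop at $\mu$ of order $\rho^2$.

The usual proofs bound the noise by a multiple of the $L_1$ norm of the error. They then use the curvature of the loss to cover the gap between that norm and the penalty. However, a large coordinate can fit only about $(\log p)/n$ of the noise, whatever its size. Making this precise leads to a much weaker condition.

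## 3. Properties of Laplace and arctan penalty functions

For $0\le\rho\le1$ and $a>0$, define the *threshold level* of a penalty as

$$T(\rho,a)=\inf\Big\{\frac{q'(u)}{r}+a\,r\,u:\ u>0,\ \ r>0,\ \ \rho\le r\le1\Big\}. \tag{4}$$

The number $T(1,1)=\inf_u\{u+q'(u)\}$ is the threshold of Fan and Li (2001) for orthonormal designs. It appears as the sparsity property (P7) in VJ19. Definition (4) takes its worst value over all column lengths between $\rho$ and $1$. Note that $T(\rho,a)\le\lambda_0$, and that $T(\rho,ca)\ge c\,T(\rho,a)$ for $0<c\le1$.

Our condition will be that $T$ exceeds the noise level. To evaluate it, write $q'(u)=\lambda_0\psi(\gamma u)$ and $\mu=\lambda_0\gamma$. For Laplace and arctan this is the value of $\mu$ given in VJ19, whose Laplace parameter is $\varepsilon=e^{-\gamma}$.

| Penalty | $\psi(v)$ | $m(\rho)$ |
|---|---|---|
| MCP (Zhang, 2010) | $(1-v)_+$ | $\rho$ |
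| Laplace, $\lambda(1-e^{-\gamma u})$ | $e^{-v}$ | $\rho\log(e/\rho)$ |
| arctan, $\frac{2\lambda}{\pi}\arctan(\gamma u)$ | $1/(1+v^2)$ | $\sqrt\rho$ |
| logarithmic, $\lambda\log(1+\gamma u)$ | $1/(1+v)$ | $1$ |

**Lemma 3.1.** For these four penalties, $\mu\le a\,m(\rho)$ implies $T(\rho,a)\ge\lambda_0/2$. For the first three, if $\rho>0$ and $\mu\ge a\,m(\rho)$, then $T(\rho,a)\le2\lambda_0\sqrt{a\,m(\rho)/\mu}$.

**Proof:** With $v=\gamma u$, the expression in (4) equals $\lambda_0\{\psi(v)/r+arv/\mu\}$. If $\psi(v)/r<1/2$, then $rv\ge r\psi^{-1}(r/2)$. In the four cases the last quantity is

$$r(1-r/2),\qquad r\log(2/r),\qquad \sqrt{2r-r^2},\qquad 2-r.$$

Each is at least $m(r)/2\ge m(\rho)/2$, which proves the first claim.

For $0<\theta\le1$, the first three penalties satisfy $\rho\,\psi^{-1}(\theta\rho)\le m(\rho)/\theta$. The second claim follows by taking $r=\rho$, $v=\psi^{-1}(\theta\rho)$ and $\theta=\sqrt{a\,m(\rho)/\mu}$. ∎

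Thus $T$ is comparable to $\lambda_0$ exactly when $\mu$ is at most of order $a\,m(\rho)$.

Next we compare the penalty with the capped function

$$H_{\Lambda,a}(u)=\max_{0\le r\le1}(\Lambda ru-ar^2u^2)=\begin{cases}\Lambda u-au^2,&u\le\Lambda/(2a),\\ \Lambda^2/(4a),&u\ge\Lambda/(2a).\end{cases}$$

**Lemma 3.2.** If $T(\rho,a)\ge2\Lambda>0$, then for all $u\ge0$,

$$u\,q'(u)+\frac a2\rho^2u^2-\frac14\rho\Lambda u\ \ge\ H_{\Lambda,a}(u).$$

**Proof:** By (4), $uq'(u)\ge ru(2\Lambda-aru)$ for all $r\in[\rho,1]$. If $u\le\Lambda/(2a)$, the choice $r=1$ gives the claim.

If $u>\Lambda/(2a)$ and $\rho u\le\Lambda/a$, take $r=\min\{1,\Lambda/(au)\}$. Then $r\ge\rho$ and $\Lambda/(2a)\le ru\le\Lambda/a$. Hence $uq'(u)-\rho\Lambda u/4\ge\frac34\Lambda ru\ge\Lambda^2/(4a)$.

If $\rho u>\Lambda/a$, the last two terms on the left already sum to at least $\Lambda^2/(4a)$. ∎

The bias that the penalty can cause at a coefficient of size $b$ will be measured, for $c\ge0$, by

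$$B_c(b)=\max_{0\le u\le b}\{q'(u)(b-u)-c(b-u)^2\}.$$

Directly from the definition,

$$q'(|\hat\beta_j|)(|\beta_j|-|\hat\beta_j|)-c(\hat\beta_j-\beta_j)^2\le B_c(|\beta_j|). \tag{5}$$

We also have

$$B_c(b)\le\min\Big\{\lambda_0b,\frac{\lambda_0^2}{4c}\Big\},\qquad B_c(b)\le\frac{q'(b/2)^2}{4c}\quad\text{if } b\ge\frac{2\lambda_0}{c}. \tag{6}$$

For the second bound, note that the expression being maximized is then nonpositive for $u\le b/2$.

## 4. Ordinary Least Squares Linear Regression

In this section $y=X\beta^*+e$, with a fixed design and $\beta^*\in\mathcal B$, and $\mathcal L_n(\beta)=\|y-X\beta\|^2/(2n)$. We assume that $G=X^TX/n$ has diagonal entries at most one. Let $S$ be the support of $\beta^*$, and put $N=|S|$, $\xi=X^Te/n$ and $\Delta=\hat\beta-\beta^*$. Then (2) gives

$$\Delta^TG\Delta\le\xi^T\Delta-\sum_{j\notin S}|\Delta_j|\,q'(|\Delta_j|)+\sum_{j\in S}q'(|\hat\beta_j|)(|\beta^*_j|-|\hat\beta_j|). \tag{7}$$

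### Two lemmas on the noise

For a matrix $V$ with $p$ columns, $\Pi_J$ denotes the orthogonal projection onto the span of the columns indexed by $J$. The first lemma uses Maurey's randomized rounding (Pisier, 1981). This device is a known way to pass from $L_0$ to $L_1$ oracle bounds (Bunea, Tsybakov and Wegkamp, 2007; Rigollet and Tsybakov, 2011). Here we keep the exact variance of the rounding, so that no constant is lost.

**Lemma 4.1.** Let the columns of $V$ have norm at most $\bar w$. Let $a>0$ and $\Lambda_1,\dots,\Lambda_p\ge0$. For all vectors $z$ and $\Delta$,

$$\langle z,V\Delta\rangle-a\|V\Delta\|^2\le\sum_{j}H_{\Lambda_j,a}(\bar w|\Delta_j|)+\frac1{4a}\max_{J}\Big\{\|\Pi_Jz\|^2-\sum_{j\in J}\Lambda_j^2\Big\}.$$

**Proof:** The case $\bar w=0$ is trivial, and otherwise we may rescale so that $\bar w=1$. Put $\tau_j=\Lambda_j/(2a)$ and $u_j=|\Delta_j|$. Define independent variables $\tilde\Delta_j$ as follows. If $u_j\ge\tau_j$, set $\tilde\Delta_j=\Delta_j$. Otherwise set $\tilde\Delta_j=\tau_j\,\mathrm{sign}(\Delta_j)$ with probability $u_j/\tau_j$, and $\tilde\Delta_j=0$ with the remaining probability.

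Let $J$ be the support of $\tilde\Delta$. Completing the square gives $\langle z,V\tilde\Delta\rangle-a\|V\tilde\Delta\|^2\le\|\Pi_Jz\|^2/(4a)$. Moreover,

$$\mathbb E\tilde\Delta=\Delta,\qquad \mathbb E\|V\tilde\Delta\|^2\le\|V\Delta\|^2+\sum_j\mathrm{Var}(\tilde\Delta_j).$$

It therefore suffices to check that

$$\frac{\Lambda_j^2}{4a}\,\mathbb P(j\in J)+a\,\mathrm{Var}(\tilde\Delta_j)\le H_{\Lambda_j,a}(u_j).$$

This is clear if $u_j\ge\tau_j$. Otherwise the left side equals $\Lambda_ju_j/2+au_j(\tau_j-u_j)=\Lambda_ju_j-au_j^2$. ∎

**Lemma 4.2.** Suppose $\mathbb E\exp\langle v,z\rangle\le\exp(\|v\|^2/2)$ for all $v$. For fixed $V$, a fixed index set $S$ and $1\le s\le p$,

$$\mathbb E\exp\max_J\Big\{\tfrac14\|\Pi_Jz\|^2-|J\setminus S|\log(2p/s)\Big\}\le\exp(|S|+s).$$

**Proof:** With $g$ an independent standard normal vector,

$$\mathbb E\exp(\|\Pi_Jz\|^2/4)=\mathbb E\exp(\langle\Pi_Jg,z\rangle/\sqrt2)\le\mathbb E\exp(\|\Pi_Jg\|^2/4)\le2^{|J|/2}.$$

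The maximum may be restricted to $J\supseteq S$. Summing over these sets gives at most $2^{|S|/2}(1+s/(\sqrt2\,p))^p$. ∎

### The exact threshold for Gaussian errors

The next two propositions show that the behavior of the stationary points changes when $T(\rho,1)$ crosses

$$\Lambda_0=\sigma\sqrt{2\log p/n}.$$

**Proposition-1:** Let $e\sim\mathcal N(0,\sigma^2I)$, $p\ge2$, $G\succeq\rho^2I$ with $\rho\ge0$, $0<\delta\le1$ and $t>0$. Suppose that $T(\rho,1)\ge(1+\delta)\Lambda_0$. With probability at least $1-p^{-\delta}-e^{-t}$, every stationary point satisfies

$$\Delta^TG\Delta\le\frac8\delta\Big\{\sum_{j\in S}B_{\delta\rho^2/8}(|\beta^*_j|)+\frac{3\sigma^2}{n}\Big(N\log\frac2\delta+\frac2\delta+t\Big)\Big\}. \tag{8}$$

On the same event, every global minimizer also satisfies (8) with $q$ in place of $B_{\delta\rho^2/8}$.

**Proof:** Put $a=(1+\delta)^{-1/2}$ and $\Lambda=\sqrt{1+\delta}\,\Lambda_0$. Then $1-a\ge\delta/4$ and $T(\rho,a)\ge\Lambda$. Thus $q'(u)\ge\Lambda r-ar^2u$ for $r\in[\rho,1]$. With $h(u)=\max_{\rho\le r\le1}(\Lambda ru-ar^2u^2)$, multiplication by $u$ and integration give, respectively,

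$$uq'(u)\ge h(u),\qquad q(u)\ge2h(u/2). \tag{9}$$

Up to an additive constant, the criterion depends on the noise only through $\xi\sim\mathcal N(0,\sigma^2G/n)$. We may therefore write $\xi=\rho g+Wg'$, where $W=(G-\rho^2I)^{1/2}$ and $g,g'$ are independent $\mathcal N(0,\sigma^2I/n)$ vectors. The columns of $W$ have norm at most $\bar w=\sqrt{1-\rho^2}$.

With probability at least $1-p^{-\delta}$ we have $\max_j|g_j|\le\Lambda$. On this event set $\Lambda_j=(\Lambda^2-g_j^2)^{1/2}$ for $j\notin S$, and $\Lambda_j=0$ for $j\in S$.

Let $j\notin S$, $0\le w\le\bar w$ and $r=\sqrt{\rho^2+w^2}$. The Cauchy–Schwarz inequality gives $\rho|g_j|+w\Lambda_j\le r\Lambda$. Maximizing over $w$, we obtain

$$\rho g_j\Delta_j-a\rho^2\Delta_j^2+H_{\Lambda_j,a}(\bar w|\Delta_j|)\le h(|\Delta_j|).$$

For $j\in S$, the left side is at most $g_j^2/(4a)$. Now apply Lemma 4.1 to $W$ and $g'$, using $\Delta^TG\Delta=\rho^2\|\Delta\|^2+\|W\Delta\|^2$. For all $\Delta\in\mathbb R^p$ this yields

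$$\xi^T\Delta\le a\,\Delta^TG\Delta+\sum_{j\notin S}h(|\Delta_j|)+Z, \tag{10}$$

where

$$Z=\frac1{4a}\max_{J\supseteq S}\Big\{\sum_{j\in J}g_j^2+\|\Pi_Jg'\|^2-\Lambda^2|J\setminus S|\Big\}.$$

For fixed $J$, the first two terms in braces form $\sigma^2/n$ times a chi-square variable with at most $2|J|$ degrees of freedom. Take $\theta=1/(2+2\delta)$, so that $(1-2\theta)^{-1}\le2/\delta$ and $\theta n\Lambda^2/\sigma^2=\log p$. Summing over $J$,

$$\mathbb E\exp(4a\theta nZ/\sigma^2)\le(2/\delta)^N\big(1+2/(\delta p)\big)^p\le(2/\delta)^Ne^{2/\delta}.$$

Since $1/(4a\theta)\le3/2$, with probability at least $1-e^{-t}$,

$$Z\le\frac{3\sigma^2}{2n}\Big(N\log\frac2\delta+\frac2\delta+t\Big).$$

At a stationary point, (7), (9) and (10) give

$$\frac\delta4\Delta^TG\Delta\le Z+\sum_{j\in S}q'(|\hat\beta_j|)(|\beta_j^*|-|\hat\beta_j|).$$

Half of the left side is at least $(\delta\rho^2/8)\|\Delta\|^2$, so (8) follows from (5).

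At a global minimizer,

$$\tfrac12\Delta^TG\Delta\le\xi^T\Delta+\sum_{j\in S}q(|\beta_j^*|)-\sum_{j\notin S}q(|\Delta_j|).$$

Apply (10) to $\Delta/2$ and use (9). This gives $(\delta/8)\Delta^TG\Delta\le2Z+\sum_{j\in S}q(|\beta^*_j|)$. ∎

For $\beta^*=0$ the bound (8) has order $\sigma^2/n$. Below the threshold it fails by a power of $p$, even with standardized covariates.

**Proposition-2:** Fix $0<\delta<1$ and let $p\to\infty$, with $n\ge p$, $\rho$ and $q$ depending arbitrarily on $p$. Let $\mathcal B=\mathbb R^p$, $\beta^*=0$ and $e\sim\mathcal N(0,\sigma^2I)$. Suppose that $T(\rho,1)<(1-\delta)\Lambda_0$. Then there is a design with $G_{jj}=1$ and $G\succeq\rho^2I$ for which, with probability tending to one, (1) has a local minimizer satisfying

$$\hat\beta^TG\hat\beta\ge\sigma^2p^{\delta/5}/n.$$

**Proof:** Since $n\ge p$, it suffices to specify $G$. Below, $g_0,\dots,g_p$ are independent $\mathcal N(0,\sigma^2/n)$ variables.

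*Case 1: $q'(u)+u<(1-\delta/4)\Lambda_0$ for some $u>0$.* Take $G=I$. Up to a constant, the criterion is $\sum_j\{\beta_j^2/2-g_j\beta_j+q(|\beta_j|)\}$.

The number of indices with $g_j\ge(1-\delta/8)\Lambda_0$ is binomial with mean $p^{\delta/4-\delta^2/64+o(1)}$. It exceeds $p^{\delta/5}$ with probability tending to one. For such an index, the $j$th summand has negative derivative on $[u,u+\delta\Lambda_0/8]$, because $q'$ is nonincreasing. Its minimizer on $[u,\infty)$ is therefore a local minimizer larger than $\delta\Lambda_0/8$. Choosing global minimizers in the other coordinates proves the claim.

*Case 2: there is no such $u$.* Then $\lambda_0\ge(1-\delta/4)\Lambda_0$. By hypothesis we can choose $r\in[\rho,1]$ and $u>0$ with

$$q'(u)+r^2u<(1-\delta)r\Lambda_0. \tag{11}$$

Since $(1-\delta/4)\Lambda_0\le q'(u)+u<(1-\delta)\Lambda_0/r$, we have $r\le1-3\delta/4$.

Take $G=r^2I+(1-r^2)\mathbf 1\mathbf 1^T$. We may write $\xi_j=rg_j+\sqrt{1-r^2}\,g_0$. Up to a constant, the criterion is

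$$F(\beta)=\sum_j\Big\{\frac{r^2\beta_j^2}2-rg_j\beta_j+q(|\beta_j|)\Big\}+\frac{M(\beta)^2}2,\qquad M(\beta)=\sqrt{1-r^2}\sum_j\beta_j-g_0.$$

Put $A=(1-\delta/2)\Lambda_0$, $w=p^{-\delta/4}\Lambda_0$ and $k=\lceil p^{\delta/5}\rceil$. The expected number of indices with $g_j\in[A,A+w]$ is $p^{3\delta/4-\delta^2/4+o(1)}$, which is much larger than $k$. Hence, with probability tending to one:

- there are sets $J_+$ and $J_-$ of size $k$ with $\pm g_j\in[A,A+w]$ on $J_\pm$;
- $\max_j|g_j|\le\Lambda_0$ and $g_0^2\le\Lambda_0^2/\sqrt{\log p}$.

Let $J=J_+\cup J_-$. Let $\hat\beta$ minimize $F$ subject to $\pm\beta_j\ge u$ on $J_\pm$ and $\beta_j=0$ off $J$. We show that $\hat\beta$ is a local minimizer on $\mathbb R^p$.

For $j\in J$ and $b\ge u$, put $f_j(b)=r^2b^2/2-r|g_j|b+q(b)$, and let $b_j$ be a minimizer of $f_j$. By (11), $f_j'(b)\le r^2(b-u)-\delta r\Lambda_0/2$. Integrating,

$$f_j(b)-f_j(b_j)\ge\delta^2\Lambda_0^2/32\qquad\text{for }u\le b\le u+\delta\Lambda_0/(4r). \tag{12}$$

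In particular $b_j>u$, so $f_j'(b_j)=0$ and $rb_j\le\Lambda_0$.

Define $f$ in the same way with $A$ in place of $|g_j|$, and let $b_0$ minimize it. Then

$$f_j(b_0)\le f(b_0)\le f(b_j)\le f_j(b_j)+w\Lambda_0.$$

Compare $\hat\beta$ with the feasible vector equal to $\pm b_0$ on $J_\pm$, whose coordinates sum to zero. We get

$$\sum_{j\in J}\{f_j(|\hat\beta_j|)-f_j(b_j)\}+\frac{M(\hat\beta)^2}2\le2kw\Lambda_0+\frac{g_0^2}2=o(\Lambda_0^2).$$

All terms on the left are nonnegative. By (12), $|\hat\beta_j|>u+\delta\Lambda_0/(4r)$ on $J$, so those constraints are inactive. Also $M(\hat\beta)=o(\Lambda_0)$. For $j\notin J$, therefore,

$$|\partial_j\mathcal L_n(\hat\beta)|\le r|g_j|+|M(\hat\beta)|\le(1-3\delta/4+o(1))\Lambda_0<\lambda_0.$$

Near $\hat\beta$, setting the coordinates outside $J$ to zero can thus only decrease $F$. So $\hat\beta$ is a local minimizer. Finally, $\hat\beta^TG\hat\beta\ge r^2\|\hat\beta\|^2\ge k\delta^2\Lambda_0^2/8$, which proves the claim for large $p$. ∎

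For MCP, (4) gives exactly $T(\rho,1)=\lambda_0\min\{1,\rho/\mu\}$. When $\lambda_0$ is just above $\Lambda_0$, the critical concavity is therefore $\rho$, whereas convexity of the criterion may be lost as soon as $\mu>\rho^2$.

The additional concavity improves the guarantee for the global minimizer. Take $\lambda_0=4\Lambda_0$, $\delta=1$ and $\mu=m(\rho)$. All stationary points then have prediction error of order at most $N\lambda_0^2/\rho^2$, apart from a term $\sigma^2(1+t)/n$. For the three bounded penalties, $\sup q$ has order $\lambda_0^2/\mu$. The global minimizer of the same criterion thus has $1/m(\rho)$ in place of $1/\rho^2$. For arctan this is $1/\sqrt\rho$.

The factor $1/\rho^2$ cannot be improved for the worst local minimizer. Let $G=\rho^2I+(1-\rho^2)\mathbf1\mathbf1^T$, and let $\beta^*$ have $N$ nonzero entries $\pm\lambda_0/(2\rho^2)$ that sum to zero. Whenever $\|\xi\|_\infty<\lambda_0/2$, the origin is a local minimizer, and its prediction error is $N\lambda_0^2/(4\rho^2)$.

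### Restricted strong convexity

With a larger constant, the threshold condition also suffices for $p\gg n$ in the setting of LW15.

**Proposition-3:** Suppose $\mathbb E\exp\langle v,e\rangle\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. Let $\Lambda=2\sigma\sqrt{\log(2p)/n}$ and $0<\rho\le1$. Assume $T(\rho,1/2)\ge2\Lambda$ and

$$v^TGv\ge\rho^2\|v\|^2-\rho\Lambda\|v\|_1\qquad\text{for all }v\in\mathcal B-\beta^*. \tag{13}$$

With probability at least $1-e^{-t}$, every stationary point satisfies

$$\Delta^TG\Delta\le\frac{6N\lambda_0^2}{\rho^2}+\frac{8\sigma^2(N+1+t)}n.$$

**Proof:** Apply Lemma 4.1 with $V=X/\sqrt n$, $z=e/\sqrt n$, $a=1/2$ and $\Lambda_j=\Lambda\,\mathbf 1\{j\notin S\}$. By Lemma 4.2 for $e/\sigma$ and Markov's inequality, with probability at least $1-e^{-t}$, for all $\Delta$,

$$\xi^T\Delta\le\tfrac12\Delta^TG\Delta+\sum_{j\notin S}H_{\Lambda,1/2}(|\Delta_j|)+2\sigma^2(N+1+t)/n.$$

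Insert this in (7), which leaves $\frac12\Delta^TG\Delta$ on the left. Bound half of that term from below by (13). By Lemma 3.2, each coordinate outside $S$ then contributes a nonpositive amount. Since $\Lambda\le\lambda_0/2$, each coordinate in $S$ contributes at most

$$\tfrac98\lambda_0|\Delta_j|-\tfrac14\rho^2\Delta_j^2\le\tfrac{81}{64}\lambda_0^2/\rho^2.$$

Multiplying by four gives the claim. ∎

For least squares, the restricted strong convexity condition of LW15 reads $v^TGv\ge\rho^2\|v\|^2-\tau\frac{\log p}n\|v\|_1^2$. On their constraint set $\|\beta\|_1\le R_1$, it implies (13) once $n\ge(\tau R_1/(\sigma\rho))^2\log p$. Proposition-3 and Lemma 3.1 thus extend their prediction rate from $\mu\lesssim\rho^2$ to $\mu\lesssim m(\rho)$.

## 5. Statistical Consistency for Logistic Loss

Let $(x_i,y_i)$ be independent copies of $(x,y)\in\mathbb R^p\times\{0,1\}$. No model is assumed for $y$ given $x$. With the cross-entropy loss $\ell(y,\eta)=\log(1+e^\eta)-y\eta$, put

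$$\mathcal L_n(\beta)=\frac1n\sum_{i=1}^n\ell(y_i,x_i^T\beta),\qquad R(\beta)=\mathbb E\,\ell(y,x^T\beta).$$

We assume that $|x^T\beta|\le K$ for all $\beta\in\mathcal B$ and all $x$ in the support, and that

$$\mathbb E\,xx^T\succeq\rho^2I\ \text{ for some }0\le\rho\le1,\qquad\omega:=\mathbb P\Big(\max_j\frac1n\sum_ix_{ij}^2>1\Big)\le\frac1n. \tag{14}$$

The second condition is a normalization. Under (C3), divide $x$ by $(2\max_j\mathbb Ex_j^2+D+2)^{1/2}$. Chernoff's bound then gives $\omega\le n^{-2}$.

Let $\alpha\in(0,1/8]$ be any number such that, for all $\beta,\beta'\in\mathcal B$,

$$R(\beta')-R(\beta)+\alpha\,\mathbb E\{x^T(\beta'-\beta)\}^2\le\langle\nabla R(\beta'),\beta'-\beta\rangle. \tag{15}$$

This is not an additional assumption. Since $\ell''\ge e^{-K}/4$ on $[-K,K]$, the value $\alpha=e^{-K}/8$ always works. The use of such a two-point inequality to obtain leading constant one follows Elsener and van de Geer (2019).

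**Theorem.** Fix $\beta\in\mathcal B$, $1\le s\le p$ and $t>0$. With probability at least $1-\omega-e^{-t}$ the following holds. For every penalty with

$$T(\rho,\alpha)\ge12(1+K)\sqrt{\frac{\log(2p/s)}n}, \tag{16}$$

every stationary point $\hat\beta$ of (1) satisfies

$$R(\hat\beta)\le R(\beta)+\sum_{j=1}^pB_{\alpha\rho^2/2}(|\beta_j|)+\frac{8(1+K)^2}{\alpha}\cdot\frac{N(\beta)+s+1+t}n. \tag{17}$$

For $\rho>0$ the sum is at most $N(\beta)\lambda_0^2/(2\alpha\rho^2)$. For the penalties of Section 3, condition (16) holds if

$$\lambda_0\ge24(1+K)\sqrt{\log(2p/s)/n}\qquad\text{and}\qquad\mu\le\alpha\,m(\rho).$$

**Proof:** Let $S$ be the support of $\beta$, and put

$$N=|S|,\qquad L=1+K,\qquad\Lambda^2=32L^2\log(2p/s)/n,\qquad\mathcal H(\Delta)=\sum_{j\notin S}H_{\Lambda,\alpha}(|\Delta_j|).$$

Write $P$ and $P_n$ for population and sample averages. For $\Delta\in\mathcal B-\beta$, let $f=x^T\Delta\in[-2K,2K]$ and

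$$\varphi=\ell'(y,x^T\beta+f)\,f-\frac\alpha4f^2.$$

As a function of $f$, $\varphi$ vanishes at zero. Its derivative is bounded by $1+K/2+\alpha K\le L$, because $|\ell'|\le1$ and $0\le\ell''\le1/4$. Define

$$Z=n\sup_{\Delta\in\mathcal B-\beta}\Big\{(P-P_n)\varphi-\frac\alpha4(P+P_n)f^2-\mathcal H(\Delta)\Big\}.$$

This variable does not depend on the penalty.

*Step 1: reduction to $Z$.* Let $\hat\beta$ be stationary and $\Delta=\hat\beta-\beta$. By (15) and the definition of $\varphi$,

$$
\begin{aligned}
R(\hat\beta)-R(\beta)&\le(P-P_n)\varphi-\frac\alpha4(P+P_n)f^2+\langle\nabla\mathcal L_n(\hat\beta),\Delta\rangle-\frac\alpha2Pf^2\\
&\le\frac Zn+\mathcal H(\Delta)+\sum_j\Big\{q'(|\hat\beta_j|)(|\beta_j|-|\hat\beta_j|)-\frac\alpha2\rho^2\Delta_j^2\Big\}.
\end{aligned}
$$

The second line uses (2) and (14). Condition (16) gives $T(\rho,\alpha)\ge2\Lambda$. By Lemma 3.2, the terms with $j\notin S$ sum to at most $-\mathcal H(\Delta)$. The other terms are bounded by (5). It remains to show that, with $\theta=\alpha/(8L^2)$,

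$$\mathbb P(\theta Z>N+s+1+t)\le\omega+e^{-t}. \tag{18}$$

*Step 2: symmetrization.* We keep the negative quadratic terms, as in Liang, Rakhlin and Sridharan (2015). Take an independent second sample, marked by primes, and let

$$\tilde Z=\sup_\Delta\Big\{\sum_i(\varphi_i'-\varphi_i)-\frac\alpha4\sum_i(f_i^2+f_i'^2)-n\mathcal H(\Delta)\Big\}.$$

Then $Z\le\mathbb E'\tilde Z$, where $\mathbb E'$ integrates the second sample, and $0\le\tilde Z\le4nKL$.

Let $\mathcal E$ be the event $\max_j\sum_ix_{ij}^2\le n$. Let $\mathcal F$ be the event $\max_j\sum_i(x_{ij}^2+x_{ij}'^2)\le2n$. On $\mathcal E$, the conditional probability of $\mathcal F^c$ given the first sample is at most $\omega\le1/n$. Hence $Z\le\mathbb E'(\tilde Z\mathbf 1_{\mathcal F})+4KL$ on $\mathcal E$. Since $4KL\theta\le1/16$, Jensen's inequality gives

$$\mathbb E\,\mathbf 1_{\mathcal E}e^{\theta Z}\le e^{1/16}\big(1+\mathbb E\,\mathbf 1_{\mathcal F}e^{\theta\tilde Z}\big). \tag{19}$$

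Exchanging the $i$th observations of the two samples preserves $\mathcal F$ and the quadratic terms. So in the last expectation we may multiply each $\varphi_i'-\varphi_i$ by an independent random sign $\epsilon_i$. The resulting supremum is at most the sum of two variables, one for each sample, of the form

$$U=\sup_\Delta\Big\{\sum_i\epsilon_i\varphi_i-\frac\alpha4\sum_if_i^2-\frac n2\mathcal H(\Delta)\Big\},$$

with the signs reversed in one of them. We bound $\mathbb E_\epsilon e^{2\theta U}$ for fixed samples in $\mathcal F$.

*Step 3: contraction.* Replacing each $\varphi_i$ by $Lf_i$ can only increase $\mathbb E_\epsilon e^{2\theta U}$. This is the contraction argument of Ledoux and Talagrand (1991), which we recall because of the extra terms.

Fix all signs but $\epsilon_i$, and collect the remaining terms in a function $c(\Delta)$. Put

$$A_\pm=\sup_\Delta(c\pm\varphi_i),\qquad A_\pm^*=\sup_\Delta(c\pm Lf_i).$$

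The bound $|\varphi_i|\le L|f_i|$ gives $\max(A_+,A_-)\le\max(A_+^*,A_-^*)$. The Lipschitz property gives $A_++A_-\le A_+^*+A_-^*$. These two inequalities imply $\Phi(A_+)+\Phi(A_-)\le\Phi(A_+^*)+\Phi(A_-^*)$ for every increasing convex $\Phi$. Apply this for $i=1,\dots,n$ in turn.

*Step 4: rounding.* On $\mathcal F$, the columns of either design matrix have norm at most $\bar w=\sqrt{2n}$. With $\Lambda_*^2=n\Lambda^2/8=4L^2\log(2p/s)$,

$$\frac n2H_{\Lambda,\alpha}(u)=H_{\Lambda_*,\alpha/4}(\bar wu).$$

Apply Lemma 4.1 with $z=L\epsilon$, $a=\alpha/4$ and $\Lambda_j=\Lambda_*\mathbf 1\{j\notin S\}$. The linearized supremum is at most

$$\frac{4L^2}\alpha\max_J\Big\{\tfrac14\|\Pi_J\epsilon\|^2-|J\setminus S|\log(2p/s)\Big\}.$$

Lemma 4.2 now gives $\mathbb E_\epsilon e^{2\theta U}\le e^{N+s}$. By the Cauchy–Schwarz inequality, $\mathbb E\,\mathbf 1_{\mathcal F}e^{\theta\tilde Z}\le e^{N+s}$. Thus (19) is at most $e^{N+s+1}$, and Markov's inequality proves (18).

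The last two assertions of the theorem follow from (6) and Lemma 3.1. ∎

### Comparison with the theorem of VJ19

Hold $K$, $D$, $\gamma$ and the bound on second moments fixed. Let $\lambda$ be a sufficiently large multiple of $\sqrt{\log n/n}$, which is the order used in VJ19. It may depend on the data, since the event in our theorem does not depend on the penalty.

The condition $\mu\le\alpha m(\rho)$ then holds whenever $\log n/(n\rho^2)$ is below a constant. Outside that range, (3) does not tend to zero for any $\beta\ne0$. Take $s=1$, $t=2\log n$, and a vector $\beta$ that attains the infimum below to within $1/n$. With probability at least $1-2/n^2$, every stationary point satisfies

$$R(\hat\beta)\le\inf_{\beta\in\mathcal B}\Big\{R(\beta)+C\,\frac{N(\beta)\log n}{n\rho^2}\Big\}+C\,\frac{\log n}n,$$

where $C$ depends only on the constants held fixed.

So, for convex $\mathcal B$, the global minimizer is replaced by any stationary point and (C1) is dropped. The factor $1+4\delta$ and the exponent $\kappa/(2\kappa-1)$ both become one.

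The bound (17) also reflects the near-unbiasedness of the penalties. By (6), a coefficient with $|\beta_j|\ge4\lambda_0/(\alpha\rho^2)$ costs only $O(1/n)+q'(|\beta_j|/2)^2/(2\alpha\rho^2)$. The second term decays exponentially in $\gamma|\beta_j|$ for Laplace, and like $(\gamma|\beta_j|)^{-4}$ for arctan.

### Necessity of the threshold condition

**Proposition-4:** Fix $0<\delta<1$ and let $p\to\infty$ with $p\le n^{1/4}$. Put $\Lambda_1=\sqrt{\log p/(2n)}$ and suppose $T(\rho,1/4)<(1-\delta)\Lambda_1$. Then there are a distribution satisfying (14) and a convex set $\mathcal B\ni0$ with $K\le1$ such that, with probability tending to one, (1) has a local minimizer with

$$R(\hat\beta)\ge R(0)+p^{\delta/5}/n.$$

**Proof:** Choose $r\in[\rho,1]$ and $u>0$ with $q'(u)+r^2u/4<(1-\delta)r\Lambda_1$. Let $x=rz$ with $z$ uniform on $\{-1,1\}^p$, and let $y$ be an independent fair coin. Take $\mathcal B=[-8\Lambda_1/r,8\Lambda_1/r]^p$. Then $K=8p\Lambda_1\to0$ and $K^3=o(\Lambda_1)$.

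Put $g_j=n^{-1}\sum_i(y_i-\frac12)z_{ij}$. We have $\ell'(y,\eta)=\frac12-y+\eta/4+O(|\eta|^3)$. By Hoeffding's inequality, $\max_{j\ne l}|n^{-1}\sum_iz_{ij}z_{il}|\le3\sqrt{\log p/n}$ with probability tending to one. On that event, uniformly in $j$ and $\beta\in\mathcal B$,

$$\partial_j\mathcal L_n(\beta)=r\{-g_j+r\beta_j/4+o(\Lambda_1)\}.$$

The variables $2\sqrt n\,g_j$ are independent standardized sums of $n$ random signs. Their tail probabilities are asymptotically equal to the normal ones at levels $o(n^{1/6})$ (Feller, 1971, Section XVI.7). Hence $J=\{j:g_j\ge(1-\delta/2)\Lambda_1\}$ has at least $p^{\delta/5}$ elements with probability tending to one.

For $j\in J$, the $j$th partial derivative of (1) is negative whenever $u\le\beta_j\le u+\delta\Lambda_1/r$. This interval lies below $5\Lambda_1/r$. So a minimizer $\hat\beta$ of (1) over $\mathcal B\cap\{\beta_j\ge u\text{ for }j\in J\}$ has $\hat\beta_j>u+\delta\Lambda_1/r$ on $J$. It is therefore a local minimizer over $\mathcal B$.

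Finally, $\nabla R(0)=0$ and $\ell''\ge1/12$ on $[-1,1]$. Thus

$$R(\hat\beta)-R(0)\ge r^2\|\hat\beta\|^2/24\ge|J|\delta^2\Lambda_1^2/24,$$

which proves the claim for large $p$. ∎

For $K\le1$ we may take $\alpha=1/24$, and $T(\rho,1/24)\ge T(\rho,1/4)/6$. Under (16) with $s=1$, the excess risk in this example would have order $1/n$. Condition (16) therefore cannot be weakened by more than a universal factor.

## 6. Conclusions and Discussion

Weak convexity, property (P5) in VJ19, has been the basis of the guarantees for all local optima. Our results show that the deciding property is instead a quantitative form of the sparsity property (P7): the threshold level of the penalty must exceed the noise at every column length between $\rho$ and $1$.

This condition separates penalties that weak convexity treats alike. The more slowly $q'$ decays, the more concavity is tolerated. In this sense arctan is better suited to correlated inputs than Laplace, and Laplace better than MCP.

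Like the theorem it improves, ours concerns linear classifiers with bounded predictors, and it does not cover the hidden layers of a network. The constant $1/\alpha$ can be exponential in $K$, so the comparison with VJ19 is for fixed $K$. We obtained the exact threshold constant only for least squares with Gaussian errors.
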